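\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\bb}{\mathbf b}
\newcommand{\Roll}{\operatorname{Roll}}
\newcommand{\ParDim}{\operatorname{ParDim}}
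\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\site}{\operatorname{site}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\halt}{\mathtt{halt}}

\newtcolorbox{plainbox}[1]{enhanced,breakable,colback=white,colframe=black!35,
  boxrule=0.5pt,arc=2pt,fonttitle=\bfseries,coltitle=black,title={#1}}

\title{The Exact Growth of DS Dimension under Autoregressive Rollout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far autoregressive rollout can raise the
Daniely--Shalev-Shwartz dimension.  If a next-token class has DS dimension
\(d\ge1\), its class of complete traces has DS dimension at most \(2d-1\).  For
every \(d\), this value is attained by a finite class whose traces have at most
two tokens.  More generally, for the \(\ell\)-DS dimension, which governs
learning with \(\ell\) guesses,
\[
  \max_{\DSdim(\cH)=d}\DSdim_\ell(\Roll_\halt(\cH))
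  =d+\left\lfloor\frac{d-1}{\ell}\right\rfloor .
\]
The only increase known before was an example going from \(2\) to \(3\).

The construction glues the boundaries of grids into the interiors of other
grids, following a pseudo-cube of large girth.  It also settles the relation
between DS dimension and Li's parity dimension: parity dimension \(p\ge1\) and
DS dimension \(e\) occur together exactly when \(p\le e\le2p-1\).  No parameter
that is nonincreasing under rollout approximates DS dimension within a better
factor than parity dimension does.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An autoregressive model gives rise to two hypothesis classes.  The first
consists of the rules that choose the next token.  The second consists of the
maps from a prompt to the whole Chain-of-Thought trace that such a rule
generates \citep{Joshi2025,HMM2026}.  Both are multiclass classes, so the
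realizable sample complexity of each is governed by its DS dimension
\citep{DS2014,Brukhim2022,Pabbaraju2026}.

\citet{Li2026} proved that the traces can be learned at the rate of the
next-token class.  One might expect the reason to be that rollout does not
raise DS dimension.  Li showed that this is false, with an example in which the
dimension goes from \(2\) to \(3\), and introduced parity dimension as a
substitute that rollout cannot raise.  The example leaves the size of the
effect open.  It also leaves open how different the two dimensions are, and
whether a closer substitute exists.

\paragraph{Problem formulation.}
Let \(\Roll_\halt(\cH)\) be the trace class generated by a next-action class
\(\cH\) and a stopping rule \(\halt\).  We ask for the largest value of
\(\DSdim(\Roll_\halt(\cH))\) when \(\DSdim(\cH)=d\), over all action spaces and
stopping rules.  We ask the same for the \(\ell\)-DS dimension
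\(\DSdim_\ell\), which characterizes learnability when the learner may propose
\(\ell\) traces per prompt \citep{CP2023}.  The case \(\ell=1\) is the ordinary
DS dimension.  Definitions are in Section~\ref{sec:model}.

\paragraph{Existing bounds and the exact-growth question.}
Li's density and rollout theorems together give the upper bound \(2d\).  Taking
products of Li's example gives the lower bound \(\lfloor3d/2\rfloor\); see
Table~\ref{tab:bounds}.  Later work of \citet{ALM2026} obtains length-free
rates by bagging, in terms of Graph dimension, by an argument that does not go
through the DS dimension of the traces.  We know of no work that narrows the
gap, and of no earlier class whose DS dimension exceeds \(3/2\) times its
parity dimension.

\begin{plainbox}{Question}
By exactly how much can rollout increase DS dimension, and how long must the
traces be to produce the largest increase?
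\end{plainbox}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lc@{}}
\toprule
Argument & Largest \(\DSdim(\Roll_\halt(\cH))\)\\
\midrule
One-step stopping & \(\ge d\)\\
Products of the example in \citet[Theorem~3.6]{Li2026}
  & \(\ge\lfloor3d/2\rfloor\)\\
Parity dimension \citep[Corollary~3.4, Theorem~3.5]{Li2026} & \(\le2d\)\\
\textbf{This paper} (Theorem~\ref{thm:main}) & \(=2d-1\)\\
\bottomrule
\end{tabular}
\caption{Bounds for next-action classes with \(\DSdim(\cH)=d\).}
\label{tab:bounds}
\end{table}

\paragraph{Main result.}
We answer both parts of the question, for every number of guesses.

\begin{theorem}[Exact growth under rollout]
\label{thm:main}
Let \(d,\ell\ge1\).  Every pointwise \(\halt\)-halting class \(\cH\) with
\(\DSdim(\cH)=d\) satisfies
\[
  \DSdim_\ell(\Roll_\halt(\cH))\le d+\left\lfloor\frac{d-1}{\ell}\right\rfloor .
\]
For every \(d\) and \(\ell\), equality holds for some finite \(\cH\) with
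\(\DSdim(\cH)=d\), over finite environment and action spaces, whose traces have
length at most two.  In particular, the largest possible value of
\(\DSdim(\Roll_\halt(\cH))\) is \(2d-1\).
\end{theorem}

The upper bound is a small sharpening of Li's argument.  Our contribution is
the matching construction.  It uses no adaptivity: each trace lists the labels
of one or two fixed instances.  The same growth therefore occurs in Li's
full-label multi-instance model.

\paragraph{The key construction.}
Read the edges of a path in a bipartite graph as a class on two coordinates.
This class has DS dimension \(1\), yet it fails to be a pseudo-cube only at its
two ends.  A product of \(m\) paths is a grid with \(2m\) coordinates and DS
dimension \(m\), which fails only on its boundary.  We must supply the missing
neighbors on that boundary at almost no cost in local dimension.

To do so we use many grids, and let each path end in the interior of other
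paths.  A \emph{scaffold} decides which \(m\)-tuples of paths form a grid.  It
is a pseudo-cube whose two-coordinate projections have large girth.  Each of
the \(m\) factors now contains cycles, as it must.  The girth prevents a local
pseudo-cube from using the cycles of two factors together, so all \(m\)
boundaries are closed for a total cost of one dimension.

\paragraph{Proof overview.}
There are two ingredients.  Scaffolds are known objects.  They come from the
systolic complexes of \citet{JS2006} or the coset-acyclic groups of
\citet{Otto2012}, and \citet{Brukhim2022} used complexes of this kind to
separate DS dimension from Natarajan dimension.  The new ingredient is a
\emph{block}, built in Section~\ref{sec:blocks}.  For \(\ell=1\) it is the
system of paths just described, and in general it has \(\ell+1\) coordinates.
Its first coordinate is written as two tokens.  Each token forgets the position
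along half of the paths, which forces any pseudo-cube on one token and the
other \(\ell\) coordinates to change paths somewhere.  In
Section~\ref{sec:assembly} we slice at such a place.  This confines the
pseudo-cube to a part of the scaffold that is a forest.

\paragraph{Why closing each path is not enough.}
Closing every path into a cycle does turn the grid into a pseudo-cube.  But
then every line has exactly two points, so the all-one vector is an even
certificate, and the class cannot be the rollout of anything of smaller
dimension.  Long lines do not help either.  The count in
Lemma~\ref{lem:counting} shows that, in a witness of dimension \(2d-1\), the
average point lies on fewer than three lines with more than two points.  Thus
almost all lines must have exactly two points, while the few exceptions destroy
every even certificate on more than \(d\) coordinates.

\begin{plainbox}{Example: Interpolation on a pseudo-cube}
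On the Boolean cube \(\{0,1\}^n\), the indicator of a point is not a sum of
functions of \(n-1\) coordinates.  Pseudo-cubes can behave very differently.
For every \(d\) there is a pseudo-cube of dimension \(2d-1\) on which
\emph{every} function is a sum of functions of \(d\) coordinates
(Corollary~\ref{cor:interpolation}).
\end{plainbox}

\paragraph{Organization.}
Section~\ref{sec:model} gives the definitions and the results we quote.
Section~\ref{sec:reduction} proves the upper bound, states the structural
theorems, and deduces Theorem~\ref{thm:main}.  Sections~\ref{sec:blocks}
and~\ref{sec:assembly} build the blocks and assemble them.
Section~\ref{sec:application} draws the consequences for parity dimension.
Appendix~\ref{app:scaffold} contains a complete construction of scaffolds.

\section{Rollout and pseudo-cube preliminaries}
\label{sec:model}

Write \([n]=\{1,\ldots,n\}\).  We identify a subset of
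\(Y_1\times\cdots\times Y_n\) with a class on the domain \([n]\), and a subset
of \(Y_1\times Y_2\) with a bipartite graph.  Throughout, \(\ell\ge1\) is fixed
and
\[
  k=\ell+1 .
\]

\subsection{Rollouts and dimensions}

\begin{definition}[Rollout class {\citep{Li2026}}]
Let \(\cX=\cE\times\cA^*\), let \(\cH\subseteq\cA^\cX\), and let
\(\halt:\cX\times\cA^*\to\{0,1\}\).  To roll out \(h\in\cH\) from \(x=(e,w)\),
start with the empty string \(y\) and append \(h(e,wy)\) to \(y\) for as long as
\(\halt(x,y)=0\).  The final string is the trace \(\Roll_\halt(h)(x)\).  The
class is \emph{pointwise \(\halt\)-halting} if this process always ends, and
then \(\Roll_\halt(\cH)=\{\Roll_\halt(h):h\in\cH\}\).
\end{definition}

\begin{definition}[Thick sets and DS dimensions {\citep{DS2014,CP2023}}]
Let \(Q\subseteq Y_1\times\cdots\times Y_n\).  The \emph{line} through
\(q\in Q\) in direction \(i\) consists of the points of \(Q\) that agree with
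\(q\) outside coordinate \(i\).  We call \(Q\) \emph{\(t\)-thick} if it is finite
and nonempty and all its lines have at least \(t\) points.  A
\emph{pseudo-cube} is a \(2\)-thick set.  For a class \(\cF\), let
\(\DSdim_\ell(\cF)\) be the supremum of \(|D|\) over finite domain sets \(D\)
such that \(\cF|_D\) contains an \((\ell+1)\)-thick set.  Write
\(\DSdim=\DSdim_1\).
\end{definition}

\begin{definition}[Parity dimension {\citep{Li2026}}]
An \emph{even certificate} for \(\cF\) on a finite set \(D\) is a nonzero,
finitely supported function \(\cF|_D\to\Ftwo\) that sums to zero on every line.
The supremum of \(|D|\) over sets that carry one is \(\ParDim(\cF)\).
\end{definition}

\begin{definition}[Grouped class]
Let \(\cG\subseteq\cY^\cU\), with \(\cU\) and \(\cY\) finite.  Partition \(\cU\)
into ordered groups \(U_1,\ldots,U_n\) of one or two instances each.  The
\emph{grouped class} is \(\{(g|_{U_1},\ldots,g|_{U_n}):g\in\cG\}\), regarded as
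a class on \([n]\).
\end{definition}

A grouped class is a restriction of the full-label lift \(\cG^\star\) of
\citet[Section~6]{Li2026}.  The next lemma uses the encoding given there.

\begin{lemma}[Grouping is a two-token rollout]
\label{lem:encoding}
Every grouped class of a nonempty \(\cG\) is a restriction of some
\(\Roll_\halt(\cH)\), where \(\cH,\cE,\cA\) are finite, all traces have length
at most two, and \(\DSdim(\cH)=\DSdim(\cG)\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Take \(\cE=[n]\) and \(\cA=\cY\), and stop in environment \(j\) after \(|U_j|\)
tokens.  Let \(h_g(j,w)\) be the value of \(g\) at the \((|w|+1)\)-th instance
of \(U_j\) if there is one, and a fixed label otherwise.  From environment \(j\)
and the empty transcript, \(h_g\) generates \(g|_{U_j}\).  In
\(\cH=\{h_g:g\in\cG\}\), each state is either constant or a copy of an instance
of \(\cU\), and every instance has a copy.  A pseudo-cube has no constant
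coordinate and no two identical coordinates, so the DS dimensions agree.
\end{proof}

\subsection{Elementary facts and black boxes}

\begin{lemma}[Projections, slices, and products]
\label{lem:elementary}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The projection of a pseudo-cube to some of its coordinates is a
pseudo-cube.  So is every nonempty slice, obtained by fixing the values of some
coordinates and then deleting them.
\item A pseudo-cube on two coordinates contains a cycle.
\item DS dimension is additive over products of nonempty classes on disjoint
domains.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:elementary}]
A neighbor in a retained direction stays a neighbor after projecting or
slicing, which gives (i).  A finite graph of minimum degree at least two has a
cycle, which gives (ii).  For (iii), a product of pseudo-cubes is a
pseudo-cube, and a pseudo-cube in a product projects to one in each factor.
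\end{proof}

We quote one result, which collects Corollary~3.4, Theorem~3.5, and
Lemmas~4.5 and~4.6 of \citet{Li2026}.

\begin{theorem}[Properties of parity dimension {\citep{Li2026}}]
\label{thm:li}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \(\ParDim(\cF)\le\DSdim(\cF)\) for every class \(\cF\).
\item \(\ParDim(\Roll_\halt(\cH))\le\ParDim(\cH)\) for every pointwise
\(\halt\)-halting \(\cH\).
\item If \(Q\) is a finite class on a finite domain and \(\ParDim(Q)\le p\),
then \(\Ftwo^Q\) is spanned by functions that each depend on at most \(p\)
coordinates.
\end{enumerate}
\end{theorem}

\section{Scaffolds, blocks, and the main reduction}
\label{sec:reduction}

We first prove the numerical restriction on thick sets.  We then describe the
two objects that show it to be the only restriction.

\subsection{The counting bound}

The following argument is the basis count of \citet{Pabbaraju2026} and
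\citet{Li2026}.  The only change is to put the constant function in the basis,
which makes the inequality strict.

\begin{lemma}[Counting bound]
\label{lem:counting}
Let \(Q\) be a \(k\)-thick set on \(n\ge1\) coordinates, and let \(p\) be an
integer with \(\ParDim(Q)\le p\).  Then \(p\ge1\) and
\(n\le p+\lfloor(p-1)/\ell\rfloor\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:counting}]
By Theorem~\ref{thm:li}(iii), the constant function \(1\) extends to a basis of
\(\Ftwo^Q\) in which each member \(f\) depends only on a set \(D_f\) of at most
\(p\) coordinates.  Take \(D_1=\emptyset\).  Let \(\lambda_i\) be the number of
lines in direction \(i\), so \(\lambda_i\le|Q|/k\).  The basis functions with
\(i\notin D_f\) are independent and constant on these lines, so there are at
most \(\lambda_i\) of them.  Hence
\[
  \frac{n\ell}{\ell+1}|Q|\le\sum_{i=1}^n(|Q|-\lambda_i)
  \le\sum_f|D_f|\le p(|Q|-1).
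\]
This forces \(p\ge1\) and \(n\ell<p(\ell+1)\).  By integrality,
\((n-p)\ell\le p-1\).
\end{proof}

\subsection{Scaffolds and blocks}

For \(W\subseteq\Sigma_1\times\cdots\times\Sigma_N\) and \(i\ne j\), let
\(W_{ij}\subseteq\Sigma_i\times\Sigma_j\) denote the projection of \(W\).

\begin{theorem}[Scaffolds; cf.\ {\citealp{JS2006,Otto2012}}]
\label{thm:scaffold}
For all \(N\ge1\) and \(g\ge3\), there is a \(k\)-thick set
\(W\subseteq\Sigma_1\times\cdots\times\Sigma_N\), with every \(\Sigma_i\)
finite, such that no graph \(W_{ij}\) has a cycle of length at most \(g\).
\end{theorem}

Appendix~\ref{app:scaffold} proves this statement.  In the next definition, a
vertex set \(O\) \emph{dominates} a vertex set \(S\) if each vertex of \(S\)
belongs to \(O\) or has a neighbor in \(O\).

\begin{definition}[Block]
\label{def:block}
Let \(\Lambda\) be a finite simple graph with vertex set \(\Sigma\).  Consider a
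finite set \(P\subseteq A\times B^\ell\) with a map \(\site:A\to\Sigma\).  A
point \((\alpha,\bb)\in P\) has \emph{left label} \(\alpha\), \emph{right part}
\(\bb\), and \emph{site} \(\site(\alpha)\).  Let \(\sigma_0,\sigma_1\) be two
maps on \(A\), called \emph{views}, each of which determines the site.  Put
\[
  P^c=\{(\sigma_c(\alpha),\bb):(\alpha,\bb)\in P\},\qquad c\in\{0,1\}.
\]
Both \(P\) and \(P^c\) are classes on \(\ell+1\) coordinates.  These data form a
\emph{block over \(\Lambda\)} if the following hold.
\begin{enumerate}[label=(B\arabic*),itemsep=2pt]
\item Every vertex is the site of a point of \(P\), and every line of \(P\) in
one of the \(\ell\) right directions has at least \(k\) points.
\item If \((\alpha,\bb)\in P\) and \(L\) is a clique of at least \(k\) vertices
containing \(\site(\alpha)\), then at least \(k\) points of \(P\) have right
part \(\bb\) and site in \(L\).
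\item The map \(\alpha\mapsto(\sigma_0(\alpha),\sigma_1(\alpha))\) is injective,
and its image is a forest.
\item For each \(c\) and each pseudo-cube \(C\subseteq P^c\), there is a right
part \(\bb\) occurring in \(C\) such that the labels in \(\{y:(y,\bb)\in C\}\)
have pairwise distinct sites, and these sites are dominated by a set of at most
\(\ell\) vertices.
\end{enumerate}
\end{definition}

Conditions (B1) and (B2) will make the trace class thick.  Conditions (B3) and
(B4) will keep the local dimension small.

\begin{theorem}[Blocks exist]
\label{thm:block}
There is a block over every finite simple graph.
\end{theorem}

\begin{theorem}[Assembly]
\label{thm:assembly}
For all \(m\ge0\) and \(r\ge1\), there is a finite class \(\cG\) with
\(\DSdim(\cG)\le m\ell+r\) that has a \(k\)-thick grouped class on
\(m(\ell+1)+r\) coordinates.
\end{theorem}

These theorems are proved in Sections~\ref{sec:blocks}
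and~\ref{sec:assembly}, respectively.

\subsection{From assembly to the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose \(\DSdim(\cH)=d\).  By Theorem~\ref{thm:li}(i) and (ii), every subset of
a restriction of \(\Roll_\halt(\cH)\) has parity dimension at most \(d\).
Lemma~\ref{lem:counting} gives the upper bound.

For equality, put \(m=\lfloor(d-1)/\ell\rfloor\) and \(r=d-m\ell\ge1\).
Theorem~\ref{thm:assembly} and Lemma~\ref{lem:encoding} give a finite class
\(\cH\) with traces of length at most two such that
\[
  d':=\DSdim(\cH)\le d,
  \qquad
  \DSdim_\ell(\Roll_\halt(\cH))\ge m(\ell+1)+r=d+m .
\]
The argument of the first paragraph, applied with \(d'\), gives \(d'\ge1\) and
\(d+m\le d'+\lfloor(d'-1)/\ell\rfloor\le d'+m\).  Thus \(d'=d\), and the bound
is attained.
\end{proof}

\section{Construction of blocks}
\label{sec:blocks}

This section proves Theorem~\ref{thm:block}.  Fix a graph \(\Lambda\) on
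\(\Sigma\).  The model for a block is the infinite set
\[
  \{(a,y_1,\ldots,y_\ell)\in\Z^{\ell+1}:a\le y_1+\cdots+y_\ell\le a+\ell\},
\]
in which every line has exactly \(k\) points.  For \(\ell=1\) it is a path.  We
place finite boxes cut from this set at the vertices of \(\Lambda\).  Each box
gets its own labels for its boundary, and its interior is made from the
boundary labels of boxes at other vertices.

\subsection{Boxes and their labels}

We first need a coloring that distinguishes the interior of each box from its
boundary.

\begin{lemma}[Switching coloring]
\label{lem:coloring}
There are a finite set \(\Theta\) and maps \(\chi:\Theta^\ell\to\{0,1\}\) and
\(\nu:\Theta^\ell\to\Theta\) with the following property.  If \(\tau'\) is
obtained from \(\tau\) by overwriting a nonempty set of entries with
\(\nu(\tau)\), then \(\chi(\tau')\ne\chi(\tau)\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coloring}]
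Let \(|\Theta|=q>\ell\), and choose \(\chi\) uniformly at random.  Fix \(\tau\)
and condition on \(\chi(\tau)\).  A symbol \(v\) that does not occur in \(\tau\)
is a valid choice of \(\nu(\tau)\) with probability \(2^{-(2^\ell-1)}\).
Different such symbols involve disjoint sets of tuples, so these events are
independent.  The probability that some \(\tau\) has no valid choice is at most
\(q^\ell(1-2^{-2^\ell})^{q-\ell}\), which is below \(1\) for large \(q\).
\end{proof}

For \(\ell=1\), one can take \(\Theta=\{0,1\}\), \(\chi(\tau)=\tau\), and
\(\nu(\tau)=1-\tau\).

\begin{definition}[Boxes, labels, and heights]
A \emph{box} is a triple \(\beta=(s,J,\tau)\) with \(s\in\Sigma\),
\(\emptyset\ne J\subseteq[\ell]\), and \(\tau\in\Theta^\ell\).  Its site is
\(s\), and its \emph{color} is \(\chi(\tau)\).  Its \emph{private labels} are
the symbols
\[
  (\beta,e,\rho,t),\qquad
  e\in\{\mathrm{low},\mathrm{high}\},\quad\rho\in\Z/k\Z,\quad t\in[k].
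\]
Such a label has \emph{owner} \(s\), \emph{type} \(\nu(\tau)\), and
\emph{residue} \(\rho\).  Let \(B\) be the set of private labels of all boxes,
and fix a linear order on \(B\).

For \(i\in[\ell]\), let \(I_i(\beta)\) consist of the labels in \(B\) of type
\(\tau_i\) whose owner is
\[
  \begin{cases}
  \text{adjacent to }s,&\text{if }i\in J,\\
  \text{neither equal nor adjacent to }s,&\text{if }i\notin J.
  \end{cases}
\]
This set may be empty.  The \emph{height} \(\hgt_i^\beta\) numbers the labels of
\(I_i(\beta)\) by \(1,\ldots,|I_i(\beta)|\) in increasing order.  It gives the
low private labels of \(\beta\) height \(0\), and the high ones height
\(|I_i(\beta)|+1\).
\end{definition}

\begin{definition}[The set \(P\) and its views]
\label{def:P}
Let \(P\) consist of all points \(((\beta,a),b_1,\ldots,b_\ell)\), where
\(\beta\) is a box and \(a\in\Z\), such that each \(b_i\) either lies in
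\(I_i(\beta)\) or is a private label of \(\beta\) with residue \(a\bmod k\), and
\begin{equation}
\label{eq:window}
  a\le\sum_{i=1}^\ell\hgt_i^\beta(b_i)\le a+\ell .
\end{equation}
The point is \emph{inner} if \(b_i\in I_i(\beta)\) for every \(i\).  Let \(A\) be
the finite set of pairs \((\beta,a)\) that occur.  The site of \((\beta,a)\) is
that of \(\beta\), and
\[
  \sigma_c(\beta,a)=
  \begin{cases}
  (\beta,a),&\text{if \(\beta\) has color \(c\)},\\
  \beta,&\text{otherwise}.
  \end{cases}
\]
\end{definition}

Define the color of \(\bb\in B^\ell\) by applying \(\chi\) to the types of
\(b_1,\ldots,b_\ell\).  For a point of the box \((s,J,\tau)\), this tuple of
types is \(\tau\) with the private coordinates overwritten by \(\nu(\tau)\).
Lemma~\ref{lem:coloring} therefore gives
\begin{equation}
\label{eq:color}
  ((\beta,a),\bb)\in P\text{ is inner}
  \quad\Longleftrightarrow\quad
  \bb\text{ and }\beta\text{ have the same color}.
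\end{equation}

\begin{lemma}[Points over a right part]
\label{lem:fiber}
Let \(\bb\in B^\ell\), let \(O\) be the set of owners of \(b_1,\ldots,b_\ell\),
and let \(s\in\Sigma\).  Consider the points of \(P\) with right part \(\bb\) and
site \(s\).
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If \(s\in O\), there is at most one.
\item If \(s\notin O\) and \(s\) has a neighbor in \(O\), there are exactly
\(k\), and they are inner points of a single box.
\item Otherwise there are none.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fiber}]
Suppose \(s\) owns \(b_i\).  Then \(b_i\notin I_i(\beta)\) for every box
\(\beta\) at \(s\).  So in any point \(((\beta,a),\bb)\) at \(s\), the label
\(b_i\) is private to \(\beta\), and it determines \(\beta\) and \(a\bmod k\).
Condition~\eqref{eq:window} confines \(a\) to \(k\) consecutive integers, so
\(a\) is determined too.

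Suppose \(s\notin O\).  Then no \(b_i\) is private to a box at \(s\), so every
point in question is inner.  Its box \((s,J,\tau)\) is forced: \(\tau\) is the
tuple of types of \(\bb\), and \(J\) is the set of indices \(i\) for which the
owner of \(b_i\) is adjacent to \(s\).  This is a box exactly when
\(J\ne\emptyset\).  In that case \(b_i\in I_i(\beta)\) for all \(i\), and
exactly \(k\) integers \(a\) satisfy~\eqref{eq:window}.
\end{proof}

\subsection{From boxes to the block conditions}

The next lemma is the reason for having two views.

\begin{lemma}[A pseudo-cube must change sites]
\label{lem:change}
Let \(c\in\{0,1\}\), and let \(C\subseteq P^c\) be a pseudo-cube.  For some right
part \(\bb\) occurring in \(C\), the labels in \(\{y:(y,\bb)\in C\}\) have
pairwise distinct sites.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Suppose that every right part \(\bb\) occurring in \(C\) carries two distinct
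labels with the same site.  By Lemma~\ref{lem:fiber}, these come from two inner
points of one box \(\beta\).  Since \(\sigma_c\) distinguishes them, \(\beta\)
has color \(c\), and the labels are \((\beta,a)\) and \((\beta,a')\) with
\(a<a'\).  By~\eqref{eq:color}, \(\bb\) has color \(c\).  Thus every right part
occurring in \(C\) has color \(c\).

Now take \(\bb\) to be the lexicographically least right part in \(C\), with
\(\beta\) and \(a<a'\) as above.  Applying~\eqref{eq:window} to \(a'\) gives
\[
  \sum_i\hgt_i^\beta(b_i)\ge a+1 .
\]
Start at \(((\beta,a),\bb)\), and move to a neighbor in \(C\) in each of the
right directions \(\ell,\ell-1,\ldots,1\), in this order.  The first coordinate
remains \((\beta,a)\), so every point visited is a point of \(P\) in the box
\(\beta\).  Its right part has color \(c\), so it is inner by~\eqref{eq:color}.

At the move in direction \(i\), the entries \(b_1,\ldots,b_{i-1}\) are still
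unchanged, and \(b_i\) is replaced by some \(b_i'\ne b_i\).  Lexicographic
minimality gives \(b_i'>b_i\).  Both labels lie in \(I_i(\beta)\), so the height
rises by at least one.  After all \(\ell\) moves, the sum of heights is at least
\(a+\ell+1\).  This contradicts~\eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
We check the four conditions for the set in Definition~\ref{def:P}.

\smallskip\noindent\emph{(B1).}
Every box contains a point: take \(a=0\) and low private labels of residue
\(0\).  So every vertex is a site.  Next fix a point of a box \(\beta\) and a
right direction \(i\), and put \(M=|I_i(\beta)|\).  With the other coordinates
fixed, \eqref{eq:window} allows an interval of \(k\) consecutive integers for
the \(i\)-th height, and this interval meets \([0,M+1]\).  If it lies inside
\([1,M]\), then \(k\) labels of \(I_i(\beta)\) are allowed.  Otherwise it
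contains \(0\) or \(M+1\), and the \(k\) private labels of that height with
residue \(a\bmod k\) are allowed.

\smallskip\noindent\emph{(B2).}
Let \(s=\site(\alpha)\), and let \(O\) be the set of owners of \(\bb\).  If
\(s\notin O\), then case (ii) of Lemma~\ref{lem:fiber} must hold, and there are
\(k\) points at \(s\).  If \(s\in O\), choose \(s'\in L\setminus O\), which is
possible because \(|O|\le\ell<|L|\).  Then \(s'\) is adjacent to \(s\in O\), so
there are \(k\) points at \(s'\).

\smallskip\noindent\emph{(B3).}
One view of \((\beta,a)\) is \((\beta,a)\), and the other is \(\beta\).  Hence
the pair of views is injective, and each box contributes a star.  Stars from
different boxes are vertex-disjoint.

\smallskip\noindent\emph{(B4).}
Take \(\bb\) from Lemma~\ref{lem:change}.  By Lemma~\ref{lem:fiber}(iii), the
sites over \(\bb\) are dominated by the owners of \(b_1,\ldots,b_\ell\).
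\end{proof}

\section{Assembling blocks along a scaffold}
\label{sec:assembly}

This section proves Theorem~\ref{thm:assembly}.  We replace \(m\) coordinates of
a scaffold by blocks and keep the other \(r\) as they are.  The thickness of the
scaffold is used for the grouped class, and its girth for the local class.

\subsection{The grouped class is thick}

By Theorem~\ref{thm:scaffold}, choose a \(k\)-thick set
\(W\subseteq\Sigma_1\times\cdots\times\Sigma_{m+r}\) such that no \(W_{ij}\) has
a cycle of length at most \(7\ell\).  For \(j\in[m]\), define a graph
\(\Lambda_j\) on \(\Sigma_j\) by joining \(w_j\) and \(w_j'\) whenever
\(w,w'\in W\) differ exactly in coordinate \(j\).  Let \(P_j\) be a block over
\(\Lambda_j\), and set
\[
  Q=\bigl\{(p_1,\ldots,p_m,z_1,\ldots,z_r):p_j\in P_j,\
  (\site(p_1),\ldots,\site(p_m),z_1,\ldots,z_r)\in W\bigr\}.
\]
Each \(p_j\) contributes one left and \(\ell\) right coordinates.  We call
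\(z_1,\ldots,z_r\) the \emph{plain} coordinates.  In total \(Q\) has
\(m(\ell+1)+r\) coordinates.

\begin{lemma}[Thickness]
\label{lem:thick}
The set \(Q\) is \(k\)-thick.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thick}]
The set is finite, and it is nonempty by (B1).  Fix a point of \(Q\) lying over
\(w\in W\).  Its plain lines have at least \(k\) points because \(W\) is
\(k\)-thick.  Moves in right directions preserve sites, so (B1) handles those
lines.  For the left direction of block \(j\), let \(L\) be the set of \(j\)-th
entries on the line of \(W\) through \(w\) in direction \(j\).  This is a clique
of \(\Lambda_j\) with at least \(k\) vertices, including \(w_j\).  By (B2), at
least \(k\) points of \(P_j\) have the same right part as \(p_j\) and a site in
\(L\).  Substituting any of them for \(p_j\) gives a point of \(Q\).
\end{proof}

\subsection{The local class has small DS dimension}

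Obtain \(\cG\) from \(Q\) by replacing the left coordinate \(\alpha\) of each
block by two \emph{view coordinates}, \(\sigma_0(\alpha)\) and
\(\sigma_1(\alpha)\).  Group these two together, and leave every other
coordinate in a group by itself.  By (B3), the grouped class is \(Q\), up to an
injective relabeling of each coordinate.

\begin{lemma}[Few small balls induce a forest]
\label{lem:forest}
Suppose a graph has no cycle of length at most \(7\ell\), and let \(O\) be a set
of at most \(\ell\) vertices.  Then the vertices within distance \(3\) of \(O\)
induce a forest.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
A breadth-first search started from all of \(O\) partitions these vertices into
at most \(\ell\) rooted trees of depth at most \(3\).  Contract the trees.  If
the induced graph has a cycle, then the resulting multigraph has a cycle,
possibly a loop, with at most \(\ell\) edges.  Joining consecutive edges by tree
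paths, each of length at most \(6\), gives a cycle of length at most \(7\ell\)
in the original graph.
\end{proof}

Let \(D\) be a set of coordinates of \(\cG\).  Call block \(j\) \emph{full} in
\(D\) if \(D\) contains all its right coordinates and a view coordinate.

\begin{lemma}[A full block excludes the others]
\label{lem:exclusion}
Suppose \(\cG|_D\) contains a pseudo-cube.  Then \(D\) contains at most one view
coordinate from each block.  If some block is full in \(D\), then no other block
is full and \(D\) contains no plain coordinate.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exclusion}]
Let \(C\subseteq\cG|_D\) be a pseudo-cube.  If \(D\) contained both views of a
block, the projection of \(C\) to them would contain a cycle by
Lemma~\ref{lem:elementary}, contrary to (B3).

Suppose block \(j\) is full, with view \(c\).  The projection of \(C\) to this
block is a pseudo-cube in \(P_j^c\).  Take the right part \(\bb\) supplied by
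(B4), and slice \(C\) by fixing the right coordinates of block \(j\) to \(\bb\).
This gives a pseudo-cube \(C'\) with two properties:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item distinct values of the view coordinate of block \(j\) have distinct sites;
\item these sites are dominated in \(\Lambda_j\) by a set \(O\) with
\(|O|\le\ell\).
\end{enumerate}

Assume first that another block \(j'\) is full.  Apply (B4) to the projection of
\(C'\) to block \(j'\), and slice again in the same way.  Properties (a) and (b)
persist, and (a) now holds for block \(j'\) as well.  Project to the view
coordinates of blocks \(j\) and \(j'\), and replace each value by its site.
Both replacements are injective, so the result is a pseudo-cube contained in
\(W_{jj'}\).

Assume instead that \(D\) contains a plain coordinate \(z_t\), and put
\(j'=m+t\).  Project \(C'\) to the view coordinate of block \(j\) and to \(z_t\),
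and replace each view value by its site.  By (a), this again gives a
pseudo-cube contained in \(W_{jj'}\).

In either case, \(W_{jj'}\) has a cycle whose vertices in \(\Sigma_j\) are
dominated by \(O\) in \(\Lambda_j\).  Adjacent vertices of \(\Lambda_j\) come
from two points of \(W\) with the same \(j'\)-th entry, so they are at distance
\(2\) in \(W_{jj'}\).  The whole cycle therefore lies within distance \(3\) of
\(O\) in \(W_{jj'}\).  This contradicts Lemma~\ref{lem:forest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assembly}]
By Lemma~\ref{lem:thick}, only the bound on \(\DSdim(\cG)\) remains.  Suppose
\(\cG|_D\) contains a pseudo-cube.  By Lemma~\ref{lem:exclusion}, a full block
contributes \(\ell+1\) coordinates to \(D\), and any other block contributes at
most \(\ell\).  If no block is full, then \(|D|\le m\ell+r\).  Otherwise exactly
one block is full and no plain coordinate is present, so
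\(|D|\le m\ell+1\le m\ell+r\).
\end{proof}

\section{Application to parity dimension and interpolation}
\label{sec:application}

In this section \(\ell=1\).  Let \(\cG_d\) and \(Q_d\) be the local and grouped
classes of Section~\ref{sec:assembly} for \(m=d-1\) and \(r=1\).  Thus \(Q_d\) is
a pseudo-cube on \(2d-1\) coordinates.  Lemma~\ref{lem:counting},
Lemma~\ref{lem:encoding}, and Theorem~\ref{thm:li} give
\[
  d\le\ParDim(Q_d)\le\DSdim(\cG_d)\le d,
\]
so both quantities equal \(d\).

\begin{theorem}[Exact comparison of parity and DS dimension]
\label{thm:pairs}
Let \(p\ge1\) and \(e\) be integers.  There is a class with parity dimension
\(p\) and DS dimension \(e\) if and only if \(p\le e\le2p-1\).
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Necessity follows from Theorem~\ref{thm:li}(i) and Lemma~\ref{lem:counting}.
For sufficiency, put \(d=e-p+1\in[p]\) and \(\cF=Q_d\times\{0,1\}^{p-d}\).  This
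is a pseudo-cube on \(e\) coordinates, so \(\DSdim(\cF)=e\).  It is a grouped
class of \(\cG_d\times\{0,1\}^{p-d}\), which has DS dimension \(p\).  Hence
\(\ParDim(\cF)\le p\) by Lemma~\ref{lem:encoding} and Theorem~\ref{thm:li}.
Tensoring an even certificate on \(d\) coordinates of \(Q_d\) with the all-one
function on the cube shows that equality holds.
\end{proof}

\begin{corollary}[Parity dimension is an optimal substitute]
\label{cor:optimal}
Let \(\varphi\) be a parameter of classes that never increases under rollout.
Suppose \(a\DSdim\le\varphi\le b\DSdim\) on all finite classes, where \(a,b>0\).
Then \(b/a\ge2\).  Parity dimension attains this ratio.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
The extremal classes of Theorem~\ref{thm:main} satisfy
\[
  a(2d-1)\le\varphi(\Roll_\halt(\cH))\le\varphi(\cH)\le bd .
\]
Let \(d\to\infty\).  By Theorem~\ref{thm:li} and Lemma~\ref{lem:counting},
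parity dimension satisfies the hypotheses with \(a=1/2\) and \(b=1\).
\end{proof}

\paragraph{The gap does not depend on the field.}
The spanning lemma of \citet{HMMS2026} writes every real function on a finite
class of DS dimension \(e\) as a sum of functions of \(e\) coordinates.  On
\(Q_d\), about half as many coordinates suffice, whatever the coefficients.

\begin{corollary}[Interpolation in half the dimension]
\label{cor:interpolation}
For every \(I\subseteq[2d-1]\), every function from \(Q_d|_I\) to an abelian
group is a sum of functions that each depend on at most \(d\) coordinates.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:interpolation}]
We prove an integer version of that spanning lemma for \(\cG_d\).  Let \(D\) be
a set of more than \(d\) coordinates of \(\cG_d\).  No subset of \(\cG_d|_D\) is
a pseudo-cube.  We can therefore order its points as \(v_1,v_2,\ldots\) so that
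each \(v_t\) lies on a line containing no later point.  The indicator of \(v_t\)
is the indicator of that line, minus the indicators of some earlier points.  The
indicator of a line is the indicator of a pattern on \(|D|-1\) coordinates.  By
induction on \(t\), and then on \(|D|\), each point indicator on \(\cG_d|_D\) is
an integer combination of indicators of patterns on at most \(d\) coordinates of
\(D\).  The same holds trivially when \(|D|\le d\).

Let \(D\) be the union of the groups indexed by \(I\).  Then \(Q_d|_I\) is in
bijection with \(\cG_d|_D\), and each coordinate in \(D\) is a function of one
coordinate in \(I\).  Expanding the given function in point indicators proves
the claim.
\end{proof}

A function with zero sum on every line of \(Q_d|_I\) is orthogonal to all
functions of fewer than \(|I|\) coordinates.  For \(|I|>d\), it must therefore
vanish.  So replacing \(\Ftwo\) by another field in the definition of parity
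dimension leaves the factor two in place.

\paragraph{A fixed alphabet.}
The action space in Theorem~\ref{thm:main} grows with \(d\).  For any ratio
below two, it can be held fixed.

\begin{corollary}[Near-doubling over a fixed alphabet]
\label{cor:alphabet}
For every \(\varepsilon>0\) there is a finite action space over which, for all
large \(d\), some class with traces of length at most two has \(\DSdim(\cH)=d\)
and \(\DSdim(\Roll_\halt(\cH))\ge(2-\varepsilon)d\).
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:alphabet}]
Fix an integer \(d_0>1/\varepsilon\), and write \(d=qd_0+t\) with \(0\le t<d_0\).
Take the product of \(q\) copies of \(\cG_{d_0}\) and the cube \(\{0,1\}^t\).
Its label set does not depend on \(d\), and its DS dimension is \(d\) by
Lemma~\ref{lem:elementary}(iii).  Its grouped class is a pseudo-cube of
dimension \(q(2d_0-1)+t\ge(2-1/d_0)d-d_0\).  Apply Lemma~\ref{lem:encoding}.
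\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Free faces versus homology.}
Regard each point of a class on \(n\) coordinates as a simplex whose vertices
are its \(n\) coordinate--label pairs.  A pseudo-cube is then a complex with no
free face, and an even certificate is a top-dimensional cycle modulo two.  The
dunce hat is the classical complex with no free face and no such cycle
\citep{Zeeman1964}, and Li's example can be read as a colored relative of it.
The classes \(Q_d\) show how far the discrepancy can persist.  They have no free
face on \(2d-1\) colors, yet no choice of more than \(d\) colors carries a
top-dimensional cycle.

\paragraph{Small alphabets.}
Our results concern exact dimensions, and they leave the order of Li's
sample-complexity bound unchanged.  The construction uses very large alphabets,
and we have not tried to reduce them.  Large labels matter in
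Lemma~\ref{lem:exclusion}, where fixing \(\ell\) tokens locates a point in the
scaffold up to a few small balls.  We do not know whether one alphabet allows
the value \(2d-1\) for every \(d\), or whether rollout of a binary class can
have DS dimension above the VC dimension of that class.

\section{Conclusion}
\label{sec:conclusion}

Rollout can take DS dimension \(d\) to \(2d-1\) and no further.  With \(\ell\)
guesses, the exact limit is \(d+\lfloor(d-1)/\ell\rfloor\).  Two nonadaptive
tokens already give all the growth that arbitrarily long adaptive traces can
give.  The factor two between parity dimension and DS dimension is therefore
sharp, and every parameter that is nonincreasing under rollout must lose at
least this factor.

\appendix
\section{Construction of scaffolds}
\label{app:scaffold}

We prove Theorem~\ref{thm:scaffold} by the method of amalgamation chains of
\citet{Otto2012,Otto2020}.  We use generators of order \(k\) and keep track of
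retractions, as in the constructions of \citet{JS2006}.  No novelty is claimed
for this appendix.

\begin{proof}[Proof of Theorem~\ref{thm:scaffold}]
Let \(F\) be the free product of \(N\) cyclic groups of order \(k\), with
generators \(e_1,\ldots,e_N\).  For \(T\subseteq[N]\), let \(F_T\) be generated
by the \(e_i\) with \(i\in T\), and let \(\pi_T:F\to F_T\) be the homomorphism
that kills the other generators.  Write \(T-i\) for \(T\setminus\{i\}\).  Groups
act on the right.

By induction on \(|T|\), we construct normal subgroups \(K_T\) of finite index
in \(F_T\) such that
\begin{equation}
\label{eq:compatible}
  \pi_U(K_T)\subseteq K_U\subseteq K_T\qquad\text{for all }U\subseteq T .
\end{equation}
Put \(\Gamma_T=F_T/K_T\).  By~\eqref{eq:compatible}, \(\Gamma_U\) embeds in
\(\Gamma_T\), and \(\pi_U\) induces a retraction onto it.  This retraction maps
\(\Gamma_V\) into \(\Gamma_{U\cap V}\), so within \(\Gamma_T\),
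\begin{equation}
\label{eq:intersection}
  \Gamma_U\cap\Gamma_V=\Gamma_{U\cap V}\qquad(U,V\subseteq T).
\end{equation}
For \(|T|\le1\), let \(K_T\) be trivial.

\medskip\noindent\emph{Chains.}
Let \(|T|\ge2\), and suppose the groups for proper subsets of \(T\) have been
constructed.  A \emph{\(T\)-chain} is formed as follows.  Choose distinct
\(i,j\in T\), and take between \(1\) and \(g\) pieces that are alternately
copies of \(\Gamma_{T-i}\) and \(\Gamma_{T-j}\), each with its regular action.
Glue each piece to the next by an equivariant bijection between one
\(\Gamma_{T-i-j}\)-orbit in each.  The two orbits used in an intermediate piece
must be distinct, so nonconsecutive pieces are disjoint.

The group \(F_T\) acts on the chain.  The generators indexed by \(T-i-j\) act on
all pieces, consistently with the gluing.  The generator \(e_j\) acts on the
copies of \(\Gamma_{T-i}\) and fixes all other points, and symmetrically for
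\(e_i\).

Let \(K_T\) consist of those \(f\in F_T\) that act trivially on every
\(T\)-chain and satisfy \(\pi_V(f)\in K_V\) for all \(V\subsetneq T\).  There
are finitely many chains up to isomorphism, so \(K_T\) is normal of finite
index.

\medskip\noindent\emph{Compatibility.}
To prove~\eqref{eq:compatible}, it suffices by induction to show
\(K_U\subseteq K_T\) when \(U=T-u\).  Let \(f\in K_U\).  For \(V\subsetneq T\),
induction gives
\[
  \pi_V(f)=\pi_{U\cap V}(f)\in K_{U\cap V}\subseteq K_V .
\]
It remains to show that \(f\) acts trivially on a \(T\)-chain with indices
\(i,j\).

Suppose \(u=i\).  Then \(f\) acts trivially on each copy of \(\Gamma_{T-i}\).
The remaining points form \(\Gamma_{T-i-j}\)-orbits that \(e_j\) fixes
pointwise.  There \(f\) acts as \(\pi_{T-i-j}(f)\in K_{T-i-j}\), which is again
trivial.  The case \(u=j\) is symmetric.

Suppose \(u\notin\{i,j\}\).  Split each piece into cosets of \(\Gamma_{U-i}\) or
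\(\Gamma_{U-j}\), according to its kind.  By~\eqref{eq:intersection} inside that
piece, such a coset meets a gluing orbit either in the empty set or in a single
\(\Gamma_{U-i-j}\)-orbit.  It is therefore glued to at most one coset in the
next piece and at most one in the previous piece, along distinct orbits.  Thus
every \(F_U\)-orbit of the chain is a \(U\)-chain, on which \(f\in K_U\) acts
trivially.  This completes the induction.

\medskip\noindent\emph{The scaffold is thick.}
Put \(\Gamma=\Gamma_{[N]}\) and \(\Delta_i=\Gamma_{[N]-i}\), and define
\[
  \Sigma_i=\Gamma/\Delta_i,\qquad
  W=\{(\gamma\Delta_1,\ldots,\gamma\Delta_N):\gamma\in\Gamma\}.
\]
The elements \(\gamma e_i^t\), for \(0\le t<k\), give points that agree outside
coordinate \(i\).  Their \(i\)-th coordinates are distinct, because
\(\Gamma_{\{i\}}\cap\Delta_i\) is trivial by~\eqref{eq:intersection}.  Hence
\(W\) is \(k\)-thick.

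\medskip\noindent\emph{There are no short cycles.}
Suppose \(W_{ij}\) has a cycle of length \(t\), where \(4\le t\le g\).
Represent its consecutive edges by \(\gamma_0,\ldots,\gamma_{t-1}\), and put
\(\gamma_t=\gamma_0\).  The elements \(f_u=\gamma_{u-1}^{-1}\gamma_u\) lie
alternately in \(\Delta_i\setminus\Delta_j\) and
\(\Delta_j\setminus\Delta_i\), and \(f_1\cdots f_t=1\).

Let \(C_u\) be a copy of whichever of \(\Delta_i,\Delta_j\) contains \(f_u\).
For \(u<t\) and \(x\in\Gamma_{[N]-i-j}\), glue \(f_ux\in C_u\) to
\(x\in C_{u+1}\).  Since \(f_u\notin\Gamma_{[N]-i-j}\), this is an
\([N]\)-chain.  Lift each \(f_u\) to \(F_{[N]-i}\) or \(F_{[N]-j}\), as
appropriate.  The product of the lifts lies in \(K_{[N]}\), so it acts
trivially on the chain.  But it carries \(1\in C_1\) to \(f_t\in C_t\), and
these two pieces are disjoint.  This is a contradiction.
\end{proof}

\end{document}
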